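# Resolution Limits of Multiple Widely Separated Antenna Arrays for Generic Clusters of Fluctuating Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear array needs a signal-to-noise ratio (SNR) of order $\Delta^{-2Q}$ to resolve $Q$ targets in a cluster of size $\Delta\to0$ from a fixed number of snapshots. This paper shows that noncoherent widely separated arrays lower the exponent itself, provided that the reflectivity covariance is the same on all paths.

Consider a planar cluster of generic shape, observed in bearing only or in delay only from $M\ge2$ directions. Each snapshot has sufficiently many elements or samples, and the number of snapshots may depend on the scene but not on $\Delta$. Write the required SNR as $\Delta^{-2s}$. For targets known to be uncorrelated, with generic powers, $s$ is found to within one when $M\ge4$. It is about $3Q/(2M)$ for $M\ll\sqrt Q$ and saturates at $\sqrt{3Q/2}+O(1)$. For an unknown, bounded, generic covariance, $s$ is of order $Q/M+\sqrt Q$. For the least favorable covariance, the exponent at which the Cramér-Rao lower bound (CRLB) falls to $O(\Delta^2)$ is of order $Q/\sqrt M+Q^{2/3}$.

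Under the deterministic model, $s\ge Q$ for every $M$. The deterministic CRLB can therefore exceed the stochastic one by an arbitrarily large power of $1/\Delta$. Corresponding laws are proved for joint estimation of position and velocity.

**Index Terms.** Distributed arrays, MIMO radar, geometric diversity, super-resolution, Cramér-Rao lower bound.

## I. Introduction

A radar with widely separated antennas observes each target from several directions [2], [3]. Khomchuk, Blum and Bilik [1] placed an array at every site and derived the multiple-target CRLB under two models. Their stochastic model has Gaussian reflectivities with one unknown covariance matrix for all paths. Their deterministic model leaves every reflectivity unknown. Simulations with two closely spaced targets led them to recommend that neither the arrays nor their number be too small, and they left the allocation of the elements open. For closely spaced targets, that question depends on how much resolution an additional viewing direction provides.

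The resolution of one array is well understood. The CRLB for $Q$ sources in a cluster of size $\Delta$ scales as $\Delta^{-2(Q-1)}/\mathrm{SNR}$ [4], so an error below the cluster size requires an SNR of order $\Delta^{-2Q}$. Subspace methods attain this exponent with several snapshots [5]. With one snapshot and worst-case amplitudes the exponent nearly doubles [6], [7]. Multidimensional clusters seen by one array were studied in [8].

For several noncoherent arrays, the closest work concerns how many sources can be identified. Amar and Weiss [9] gave necessary conditions for unique geolocation. Suleiman *et al.* [10] showed that noncoherent subarrays can identify more uncorrelated sources than any one of them can. These works do not give the exponent for a cluster seen from different directions.

This paper determines that exponent for generic clusters, when every path is blind to one direction of the target state. It contributes:

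a) nearly coinciding upper and lower bounds for uncorrelated targets;

b) the order of the exponent for a generic unknown covariance;

c) its larger order for the least favorable covariance, in the local and CRLB senses;

d) a proof that additional arrays cannot give such reductions under the deterministic model.

For one array, the large-sample deterministic CRLB never exceeds the stochastic one [11]. Items c) and d) show that separated arrays can reverse this ordering without limit.

Several ideas are borrowed. Relating the moments of projections to the moments of an object is standard in tomography [12]. When $M$ is large, the interpolation problem behind a) is that of Alexander and Hirschowitz [13]. Lemma 1 adapts the stationarity argument of Ådlandsvik [14] and of Blomenhofer and Casarotti [15]. Global uniqueness uses a theorem of Massarenti and Mella [16], and the last step of Lemma 2 is a weak saturation argument in the manner of Kalai [17]. The principal new tool is Lemma 2, which interpolates at all *pairs* of targets with a degree of optimal order.

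Section II gives the signal model. Section III reduces resolution to a moment problem, Section IV states the limits, and Section V evaluates them. Section VI concludes, and the appendices contain the proofs.

## II. Signal Model

The radar observes $Q\ge2$ targets with states
$$\psi^q=\psi_0+\Delta x_q\in\mathbb R^d,\qquad d\ge2 .$$
The number $Q$, the center $\psi_0$ and the scale $\Delta$ are known. The shape $X=(x_1,\dots,x_Q)$ is unknown and stays fixed as $\Delta\to0$. Write $x=(z,w)$ with $z\in\mathbb R^2$ and $w\in\mathbb R^{d-2}$.

The data consist of $T$ snapshots from each of $M\ge2$ views:
$$\mathbf r_{mt}=\mathbf H_{mt}\boldsymbol\alpha_{mt}+\mathbf e_{mt},\qquad \mathbf H_{mt}=[\mathbf h_{mt}(\psi^1),\dots,\mathbf h_{mt}(\psi^Q)].$$

*Assumption 1 (Views):* The steering vectors are
$$\mathbf h_{mt}(\psi)=g_{mt}(\psi)\,\mathbf a_{mt}(u_{mt}(\psi)),$$
where all functions are known and smooth. The scalar gain satisfies $g_{mt}(\psi_0)\ne0$. The map $u_{mt}$ takes values in $\mathbb R^{d-1}$, vanishes at $\psi_0$, and has there the differential
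$$\pi_m(x)=(\ell_m(z),w).$$
The linear forms $\ell_1,\dots,\ell_M$ are pairwise linearly independent.

For a radar with $M_t$ transmitters and $M_r$ receiving arrays of $L_r$ elements, placed in general position, this covers three cases of the model in [1]. Propagation loss and transmit beamforming are included in $g_{mt}$.

1. *Bearing only, $d=2$.* The waveform carries no delay information. Then $M=M_r$, and one snapshot per path gives $T=M_t$.
2. *Delay only, $d=2$.* Here $L_r=1$, and $\ell_m$ is the projection on a bistatic bisector.
3. *Position and velocity, $d=4$.* Bearing and delay measure the position $w$. The Doppler shift measures the projection of the velocity $z$ on the bisector.

In the last two cases, $M$ counts distinct bisectors and $T$ counts independent coherent processing intervals. Estimation of position alone from both bearing and delay has no blind direction and is not covered.

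*Assumption 2.1 (Stochastic model):* The vectors $\boldsymbol\alpha_{mt}$ are independent $\mathcal{CN}(\mathbf 0,\mathbf A)$, with the same unknown $\mathbf A\succ0$.

*Assumption 2.2 (Uncorrelated targets):* Assumption 2.1 holds, and $\mathbf A$ is known to be diagonal.

*Assumption 2.3 (Deterministic model):* The vectors $\boldsymbol\alpha_{mt}$ are unknown constants.

*Assumption 3 (Noise):* The vectors $\mathbf e_{mt}$ are $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, independent of each other and of the reflectivities. The power $\sigma^2$ is unknown. The SNR is proportional to $\sigma^{-2}$.

*Assumption 4 (Sufficient array size for order $s$):* The Taylor coefficients of $\mathbf a_{mt}$ at $0$ of degree at most $s$ are linearly independent and do not span the whole snapshot space.

For a uniform linear array in case 1, Assumption 4 says that $L_r\ge s+2$. It is imposed in every positive result at order $s$ and in none of the lower bounds.

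A *scene* is a pair $\theta=(X,\mathbf A)$. A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence on an open set of full measure. Constants in limits as $\Delta\to0$ may depend on the scene and on the radar.

## III. Resolution and Moments

Fix an order $s$, and let
$$n_s=\binom{s+d-1}{d-1}.$$
Let $\mathbf G_m$ be the $n_s\times Q$ matrix of the monomials $\pi_m(x_q)^\nu$, $|\nu|\le s$. The *moments of order $s$* of a scene are the matrices
$$\mathbf C_m(\theta)=\mathbf G_m\mathbf A\mathbf G_m^T,\qquad m=1,\dots,M.$$

Two spaces of real polynomials describe them:
$$\mathcal R_s=\operatorname{span}\{p(\pi_mx)\},\qquad \mathcal W_s=\operatorname{span}\{p(\pi_mx)\,p'(\pi_mx')\},$$
where $m$ ranges over the views and $p,p'$ have degree at most $s$. Knowing the moments is equivalent to knowing
$$\sum_{q,q'}A_{qq'}f(x_q,x_{q'})\qquad\text{for all }f\in\mathcal W_s. \tag{1}$$
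The space $\mathcal R_s$ is translation invariant. The space $\mathcal W_s$ is invariant under separate translations of $x$ and $x'$, and under their exchange.

The moments can be estimated without knowing $\sigma^2$. For one snapshot, let $\mathbf a_\nu$ be the Taylor coefficients of $\mathbf a_{mt}$, and let $\mathbf B$ have the columns $\Delta^{|\nu|}g_{mt}(\psi_0)\mathbf a_\nu$, $|\nu|\le s$. Under Assumption 4, the pseudoinverse $\mathbf B^+$ is a left inverse, and some unit vector $\mathbf c$ satisfies $\mathbf c^H\mathbf B=\mathbf 0$. Define
$$\mathbf S_{mt}=\mathbf B^+\left(\mathbf r_{mt}\mathbf r_{mt}^H-|\mathbf c^H\mathbf r_{mt}|^2\mathbf I\right)(\mathbf B^+)^H$$
and
$$\hat\theta\in\arg\min_{\theta'\in\Theta}\sum_m\Big\|\mathbf C_m(\theta')-\frac1T\sum_t\mathbf S_{mt}\Big\|^2. \tag{2}$$
The search set $\Theta$ is given by $\|x_q'\|\le\kappa$ and $0\preceq\mathbf A'\preceq\kappa\mathbf I$, for any fixed $\kappa$ that admits the true scene. Under Assumption 2.2, $\mathbf A'$ is diagonal.

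*Definition 1:* A scene is *resolvable at order $s$* if, whenever $\sigma=o(\Delta^s)$,
$$\lim_{T\to\infty}\limsup_{\Delta\to0}\Pr\{\operatorname{dist}(\hat X,X)>\epsilon\}=0\qquad\text{for every }\epsilon>0. \tag{3}$$
The distance is minimized over labelings of the targets. The scene is *locally resolvable* if it has a compact neighborhood such that, with this neighborhood as search set, (3) holds at each of its scenes.

*Definition 2:* A scene $\theta$ is *unresolvable below order $s$* if there is a smooth curve $\theta(\tau)$ in the model, with $\theta(0)=\theta$ and $\dot X(0)\ne0$, that has the following property. For fixed $T$ and $\sigma/\Delta^s\to\infty$, the Kullback-Leibler divergence between the data under $\theta(\tau)$ and under $\theta$ tends to zero, and so does the Fisher information on $\tau$ at $0$.

In the first case, an SNR much larger than $\Delta^{-2s}$ gives any prescribed accuracy relative to the cluster size, with a number of snapshots that does not grow as the cluster shrinks. In the second case, at an SNR much smaller than $\Delta^{-2s}$, no test distinguishes the scenes on the curve, and the CRLB on the states is not $O(\Delta^2)$.

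**Proposition 1.**

(a) If every scene in the search set with the same moments of order $s$ as $\theta$ has the same targets as $\theta$, then (3) holds.

(b) If the moments of order $s$ have an injective differential at $\theta$, then $\theta$ is locally resolvable at order $s$. Moreover, the CRLB on the states is $O(\Delta^2)$ whenever $\sigma=O(\Delta^s)$.

(c) Suppose that every $\mathbf G_m$ has full row rank, and that the moments of order $s$ are constant along a smooth curve through $\theta$ with $\dot X(0)\ne0$. Then $\theta$ is unresolvable below order $s+1$.

The proof is in Appendix A.

## IV. Resolution Limits

### A. Deterministic Model

Let $s_0=\min\{s:n_s>Q\}$. For $d=2$, $s_0=Q$.

**Proposition 2.** Under Assumption 2.3, let $X$ be generic and let $\boldsymbol\alpha\ne\mathbf 0$ collect the reflectivities. Every nearby shape $X'$ has reflectivities of norm $O(\|\boldsymbol\alpha\|)$ that reproduce the mean of the data up to $O(\Delta^{s_0}\|\boldsymbol\alpha\|)$. For small $\Delta$, the deterministic CRLB on the states is at least
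$$c\,\sigma^2\Delta^{2-2s_0}\|\boldsymbol\alpha\|^{-2}\,\mathbf I,$$
where $c>0$ does not depend on $\Delta$, $\sigma$ or $\boldsymbol\alpha$.

This is also proved in Appendix A. The lower bound on the exponent is that of a single view, whatever the value of $M$.

### B. Uncorrelated Targets

The powers $\ell_1^e,\dots,\ell_M^e$ span a space of dimension $\min(M,e+1)$. Summing over $e$ and over the monomials in $w$ gives
$$N(D):=\dim\mathcal R_D=\binom{D+d}{d}-\binom{D+d-M}{d},$$
where the last term is zero for $D<M$. Put $D(n)=\min\{D:N(D)\ge n\}$ and
$$D_-=D\big((d+1)Q\big),\qquad D_+=D\big((d+1)(Q+d)+1\big).$$
Since $N(D)\asymp\min(M,D+1)(D+1)^{d-1}$,
$$D(Q+1)\asymp D_-\asymp D_+\asymp (Q/M)^{1/(d-1)}+Q^{1/d}, \tag{4}$$
with constants depending only on $d$.

**Theorem 1.** Under Assumption 2.2, a generic scene is resolvable at order $\lceil D_+/2\rceil$ and unresolvable below order $\min\{s_0,\lceil D_-/2\rceil\}$.

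For $d=2$, the two orders are $\lceil D(3Q+7)/2\rceil$ and $\lceil D(3Q)/2\rceil$. They differ by at most one when $M\ge4$, because each degree beyond $D_-$ then adds at least four dimensions.

### C. Unknown Generic Covariance

Assumption 2.1 introduces $Q^2$ nuisance parameters in place of $Q$. For generic scenes, this does not change the order of the exponent.

**Theorem 2.** Under Assumption 2.1, a generic scene is resolvable at order $D_+$. For generic $X$ and every $\mathbf A\succ0$, the scene is unresolvable below order $D(Q+1)$. For generic $X$, it is locally resolvable at order $D_+$ whenever no row of $\mathbf A$ sums to zero.

Both theorems are proved in Appendix C. The last statement includes equal-power uncorrelated targets whose covariance is treated as unknown.

The mechanism is that all views share the zeroth moment. Correlating it with the higher moments reveals the projections of a single measure, whose weights are the row sums of $\mathbf A$. The targets can thus be found even when the moments do not determine $\mathbf A$.

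### D. Least Favorable Covariance

A guarantee for every covariance requires a larger exponent. Define
$$\Psi=\max\left\{(Q^2/M)^{1/(2d-2)},\ Q^{2/(2d-1)}\right\}.$$

**Theorem 3.** There is a constant $C_d$, depending only on $d$, such that the following holds under Assumption 2.1 for generic $X$.

(a) Let $s=\lceil C_d\Psi\rceil$. For every $\mathbf A\succ0$, the scene is locally resolvable at order $s$. The stochastic CRLB on the states, with $\mathbf A$ and $\sigma^2$ unknown, is $O(\Delta^2)$ whenever $\sigma=O(\Delta^s)$.

(b) For every integer $s$ with $1\le s<\Psi/2$, some $\mathbf A\succ0$ makes the scene unresolvable below order $s$.

Appendix D proves (b) by constructing a covariance that hides one target: the moments equal those of the other $Q-1$ targets, uncorrelated and of equal power. Appendix E proves (a).

For $d=2$ and large $M$ and $Q$, the order $s$ in (a) is a small fraction of $Q$. At $\sigma=\Delta^s$, Proposition 2 then shows that the deterministic CRLB exceeds the stochastic one by a factor of order at least $\Delta^{-2(Q-s)}$.

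Table I collects the orders of growth.

**Table I. Order of $s$ in the required SNR $\Delta^{-2s}$**

| Model | Bearing or delay, $d=2$ | Position and velocity, $d=4$ |
|---|---|---|
| Deterministic (lower bound) | $Q$ | $Q^{1/3}$ |
| Least favorable covariance (local) | $Q/\sqrt M+Q^{2/3}$ | $(Q^2/M)^{1/6}+Q^{2/7}$ |
| Generic covariance, full or diagonal | $Q/M+\sqrt Q$ | $(Q/M)^{1/3}+Q^{1/4}$ |

## V. Numerical Examples

Table II evaluates the bounds of Section IV for $d=2$. No simulation is involved.

**Table II. Bounds on $s$ for generic scenes**

| $Q$ | $M$ | Uncorrelated | Unknown covariance | Deterministic |
|---|---|---|---|---|
| 12 | 4 | 5 to 6 | 4 to 12 | at least 12 |
| 12 | 8 | 4 | 4 to 8 | at least 12 |
| 30 | 4 | 12 to 13 | 9 to 25 | at least 30 |
| 30 | 10 | 7 | 7 to 14 | at least 30 |
| 100 | 10 | 17 to 18 | 14 to 35 | at least 100 |
| 100 | 25 | 12 | 13 to 24 | at least 100 |

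Asymptotically, halving the cluster size costs about $6s$ dB. For twelve uncorrelated targets, eight arrays of six elements pay 24 dB. Under the deterministic model the cost is at least 72 dB, however many arrays are used.

Theorem 1 also gives an allocation rule for bearing-only observation of uncorrelated targets. With $M_r$ arrays of any fixed size, $s\ge3Q/(2M_r)-1/2$. The smallest possible exponent is $\sqrt{3Q/2}+O(1)$, and it is reached to within one by
$$M_r=\sqrt{6Q}+O(1),\qquad L_r=\sqrt{3Q/2}+O(1).$$
This uses $3Q+O(\sqrt Q)$ receiving elements.

The restriction to generic shapes matters. If the targets of a planar cluster are collinear, every $\ell_m$ is an affine function of the same coordinate along the line, so further views supply no new moments for scenes on that line.

## VI. Conclusions

For generic clusters, geometric diversity reduces the exponent of the SNR needed for super-resolution. In the plane, enough arrays reduce it from $Q$ to order $\sqrt Q$ for a generic common covariance, and locally to order $Q^{2/3}$ for the least favorable one. The deterministic model admits no such reduction.

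The results concern the limit $\Delta\to0$. The required number of snapshots is not estimated and may be large, and no efficient algorithm for (2) is claimed. Theorem 3(a) is local, and its proof gives a large constant. A global version and the sharp constants in Theorems 2 and 3 remain open.

## Appendix A

This appendix proves Propositions 1 and 2. The snapshot indices are omitted. Taylor's formula gives
$$\mathbf H=\mathbf B\tilde{\mathbf G}+\Delta^{s+1}\mathbf E_2,\qquad \tilde{\mathbf G}=\mathbf G+\Delta\mathbf E_1, \tag{5}$$
where $\mathbf E_1$, $\mathbf E_2$ and their first derivatives in $X$ are locally bounded, uniformly in small $\Delta$.

*Proposition 1(a).* Assumption 4 gives $\|\mathbf B^+\|=O(\Delta^{-s})$. Hence
$$\mathbf B^+\mathbf H=\mathbf G+O(\Delta),\qquad \mathbf c^H\mathbf H=O(\Delta^{s+1}). \tag{6}$$
If $\sigma=o(\Delta^s)$, then $\mathbf S\to\mathbf G\boldsymbol\alpha\boldsymbol\alpha^H\mathbf G^T$ in mean square. The average in (2) therefore estimates $\mathbf C_m(\theta)$ with limiting mean squared error $O(1/T)$.

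By compactness and the hypothesis, the moments of scenes with $\operatorname{dist}(X',X)\ge\epsilon$ stay a positive distance from those of $\theta$. Chebyshev's inequality gives (3).

*Proposition 1(b).* A map with injective differential is locally injective, so (a) gives local resolvability.

The noise cancels exactly in the mean of $\mathbf S$. By (6), which also holds after differentiation in $X$, this mean is $\mathbf C_m(\theta)+O(\Delta)$ together with its first derivatives. The entries of $\mathbf S$ have bounded variance when $\sigma=O(\Delta^s)$.

Let $\mathcal I$ be the Fisher matrix and $\xi=(\dot X,\dot{\mathbf A},\dot{\sigma^2})$ any direction. Apply the information inequality
$$|\partial_\xi E[S]|^2\le\operatorname{var}(S)\,\xi^T\mathcal I\xi$$
to each entry $S$ of each $\mathbf S_{mt}$, and sum. For small $\Delta$, injectivity gives
$$\xi^T\mathcal I\xi\ge c(\|\dot X\|^2+\|\dot{\mathbf A}\|^2).$$
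Thus the CRLB on $X$ is $O(1)$, and that on the states is $O(\Delta^2)$.

*Proposition 1(c).* Let $\sigma/\Delta^{s+1}\to\infty$, and let $\mathbf R=\mathbf H\mathbf A\mathbf H^H+\sigma^2\mathbf I$ be the covariance at $\theta$. For small $\Delta$ we have $\tilde{\mathbf G}\mathbf A\tilde{\mathbf G}^H\succeq c^2\mathbf I$ with $c>0$. By (5), every vector $\mathbf v$ satisfies
$$c\|\mathbf B^H\mathbf v\|\le\|\mathbf A^{1/2}\mathbf H^H\mathbf v\|+O(\Delta^{s+1})\|\mathbf v\|\le2(\mathbf v^H\mathbf R\mathbf v)^{1/2}.$$
So $\|\mathbf R^{-1/2}\mathbf B\|=O(1)$, while $\|\mathbf R^{-1/2}\|\le1/\sigma$.

Along the curve,
$$\mathbf R(\tau)=\mathbf B(\mathbf C_m+O(\Delta))\mathbf B^H+\Delta^{s+1}\big(\mathbf B\,O(1)+O(1)\mathbf B^H\big)+O(\Delta^{2s+2})+\sigma^2\mathbf I.$$
Here $\mathbf C_m$ is constant, and the error terms obey the same bounds after differentiation in $\tau$. It follows that both
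$$\mathbf R^{-1/2}(\mathbf R(\tau)-\mathbf R)\mathbf R^{-1/2}\qquad\text{and}\qquad\mathbf R^{-1/2}\dot{\mathbf R}(0)\mathbf R^{-1/2}$$
are $O(\Delta+\Delta^{s+1}/\sigma)$. The Gaussian divergence and Fisher information per snapshot are bounded by constants times their squared norms, and so tend to zero. ∎

*Proposition 2.* Take $s=s_0-1$. Since $n_s\le Q$, the matrix $\tilde{\mathbf G}$ has full row rank near a generic $X$. For each snapshot set
$$\boldsymbol\alpha(X')=\boldsymbol\alpha+\tilde{\mathbf G}(X')^+\big(\tilde{\mathbf G}(X)-\tilde{\mathbf G}(X')\big)\boldsymbol\alpha .$$
By (5), the mean under $(X',\boldsymbol\alpha(X'))$ is
$$\mathbf B\tilde{\mathbf G}(X)\boldsymbol\alpha+\Delta^{s_0}\mathbf E_2(X')\boldsymbol\alpha(X').$$
The first term does not depend on $X'$, which proves the first claim.

The Fisher information on $X'$ in this submodel is $O(\Delta^{2s_0}\|\boldsymbol\alpha\|^2/\sigma^2)$. It dominates the information that remains after the nuisance parameters are eliminated. Rescaling by $\Delta$ proves the second claim. ∎

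## Appendix B

This appendix proves an interpolation lemma. Two elementary facts are used from here on. A matrix with polynomial entries has its maximal rank generically, so one configuration suffices to prove generic independence. Also, evaluations at $n$ generic points have rank $\min(n,\dim E)$ on a space $E$ of polynomials.

**Lemma 1.** Let $E$ and $V$ be finite-dimensional real spaces with $\dim V=r$. Let $\phi_y:V\to E^*$ be linear maps depending polynomially on $y\in\mathbb R^d$. Suppose that:

1. for each $v$ there is an invertible linear map $U_v$ of $E^*$ with $\phi_{y+v}=U_v\phi_y$ for all $y$;
2. every subspace $K\subseteq V$ satisfies $e(K):=\dim\sum_y\phi_y(K)\ge\mu\dim K$.

If $t+r-2<\mu$, then $\sum_{i=1}^t\phi_{y_i}(V)$ has dimension $tr$ for generic $y_1,\dots,y_t$.

*Proof.* Put $F_n=\sum_{i\le n}\phi_{y_i}(V)$, and let $\delta_n$ be the generic value of $\dim F_n-\dim F_{n-1}$. The space $\phi_y^{-1}(F_{n-1})$ has generic dimension $r-\delta_n$. It grows with $n$, so $\delta_n$ is nonincreasing.

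Suppose that $\delta_t<r$. Then $\delta_n=\delta_{n+1}<r$ for some $n$ with $t\le n\le t+r-1$. Generically,
$$\phi_y^{-1}(F_n)=\phi_y^{-1}(F_{n-1}).$$
The left side is a rational function of $(y,y_1,\dots,y_n)$ with values in a Grassmannian. It is symmetric in the $y_i$ and independent of $y_n$, so it depends on $y$ alone. By hypothesis 1, it is unchanged when all points are translated together. It is therefore a constant subspace $K$, of dimension $r-\delta_n>0$.

Let $G=\sum_y\phi_y(K)$. For generic $y_1,\dots,y_{n-1}$, the inclusion $\phi_y(K)\subseteq F_{n-1}$ holds for generic $y$, and hence for all $y$. Thus $G\subseteq F_{n-1}$.

For $i<n$, it follows by symmetry that $G+F_{i-1}$ lies in $\sum_{j\le n,\,j\ne i}\phi_{y_j}(V)$. Modulo that sum, $\phi_{y_i}(V)$ has dimension $\delta_n$. Each step of the chain
$$G\subseteq G+F_1\subseteq\dots\subseteq G+F_{n-1}=F_{n-1}$$
therefore adds at least $\delta_n$ dimensions. Hence
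$$(n-1)r\ge\dim F_{n-1}\ge e(K)+(n-1)(r-\dim K).$$
This gives $\mu\le n-1\le t+r-2$, a contradiction. ∎

## Appendix C

This appendix proves Theorems 1 and 2. Write $D=D_+$ and $N=N(D)$. Then $N>(d+1)(Q+d)$ and $D\ge2$.

*Independence of values and gradients.* Apply Lemma 1 with $E=\mathcal R_D$. Let $V$ be the space of operators $k=c+\partial_v$, and let $\phi_y(k)f=(kf)(y)$. Then $N-e(K)$ is the dimension of the common kernel of $K$ in $\mathcal R_D$.

If some member of $K$ has $c\ne0$, that kernel is zero. Otherwise $K$ consists of directional derivatives. With $j=\dim K\ge1$, the kernel then consists of polynomials in $d-j$ variables.

The numbers $\beta_i=\binom{D+i}{i}/(i+1)$ are nondecreasing in $i$. Since $M\ge2$,
$$N\ge\binom{D+d-1}{d-1}+\binom{D+d-2}{d-1}\ge(d+1)\beta_{d-1}.$$
The kernel thus has dimension at most
$$(d+1-j)\beta_{d-j}\le\frac{d+1-j}{d+1}\,N .$$
So Lemma 1 applies with $\mu=N/(d+1)$, $r=d+1$ and $t=Q+1$. Values and gradients at $Q+1$ generic points are independent on $\mathcal R_D$.

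*Global uniqueness.* We use the following result.

> **Theorem (Massarenti and Mella [16]).** Let $\mathcal X\subset\mathbb P^n$ be an irreducible complex variety of dimension $d$, contained in no hyperplane. Suppose that $(Q+1)d+Q\le n$, that its Gauss map is generically finite, and that its secant variety of $Q+1$ points has dimension $(Q+1)d+Q$. Then a general point of its secant variety of $Q$ points lies in the span of exactly one set of $Q$ points of $\mathcal X$.

Let $\mathcal X\subset\mathbb P^{N-1}$ be the closure of the evaluation functionals on $\mathcal R_D\otimes\mathbb C$. Evaluation embeds $\mathbb C^d$, because $\mathcal R_D$ contains all affine functions. The independence just proved and Terracini's lemma give the two dimension hypotheses.

For the Gauss map, use the coordinates $\xi=(\ell_1,\ell_2,w)$. The polynomial $\sum_i(\xi_i-\xi_i^0)^2$ belongs to $\mathcal R_D\otimes\mathbb C$, and vanishes with its gradient only at $\xi^0$. Distinct points of $\mathbb C^d$ therefore have distinct tangent spaces.

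Consequently, outside a proper complex algebraic set of pairs $(X,\gamma)$, the functional
$$f\mapsto\sum_q\gamma_qf(x_q),\qquad f\in\mathcal R_D, \tag{7}$$
has no other representation by at most $Q$ points with complex weights. Real shapes with positive weights are Zariski dense, so this holds for generic such pairs.

*Upper bounds.* For diagonal $\mathbf A$, the moments of order $s$ are equivalent to the sums $\sum_qA_{qq}f(x_q)$, $f\in\mathcal R_{2s}$. At $s=\lceil D/2\rceil$ they include (7). Proposition 1(a) gives the upper bound in Theorem 1.

For general $\mathbf A$, take functions independent of $x'$ in (1). The moments of order $D$ then give (7) with $\gamma=\mathbf A\mathbf 1$. Substituting $\gamma=\mathbf A\mathbf 1$ in a nonzero polynomial of $(X,\gamma)$ leaves it nonzero, as diagonal matrices show. This proves the upper bound in Theorem 2.

If no $\gamma_q$ vanishes, independence of values and gradients makes the differential of (7) in $(X,\gamma)$ injective. Nearby scenes with equal moments then have equal shapes. This proves the local statement.

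*Lower bound in Theorem 1.* Let $s=\min\{s_0,\lceil D_-/2\rceil\}-1$. Then $n_s\le Q$ and $N(2s)<(d+1)Q$. At a generic scene, the differential of the moments has a kernel vector with $\dot X\ne0$:

- If $N(2s)\le Q$, the evaluations span $\mathcal R_{2s}^*$. A change of powers then compensates any $\dot X$.
- If $N(2s)>Q$, the evaluations are independent, so every nonzero kernel vector has $\dot X\ne0$. Such a vector exists because there are $(d+1)Q$ parameters.

The rank is constant near a generic scene. The constant rank theorem gives a curve of constant moments tangent to that vector, and Proposition 1(c) applies.

*Lower bound in Theorem 2.* Let $s=D(Q+1)-1$, so that $n_s\le N(s)\le Q$. Let $\boldsymbol\Gamma(X)$ be the $N(s)\times Q$ matrix of values of a basis of $\mathcal R_s$. It generically has full row rank, and $\boldsymbol\Gamma\mathbf A\boldsymbol\Gamma^T$ determines all the moments.

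For $X'$ near $X$, set
$$\mathbf P=\mathbf I+\boldsymbol\Gamma(X')^+\big(\boldsymbol\Gamma(X)-\boldsymbol\Gamma(X')\big).$$
This matrix is invertible and satisfies $\boldsymbol\Gamma(X')\mathbf P=\boldsymbol\Gamma(X)$. So $(X',\mathbf P\mathbf A\mathbf P^T)$ is a scene with the same moments, and Proposition 1(c) applies. ∎

## Appendix D

This appendix proves Theorem 3(b). Let $1\le s<\Psi/2$ and $\mathcal W=\mathcal W_{s-1}$.

The function $\ell(z)^i\ell(z')^j$ is a binary form of degree $i+j$ in the coefficients of $\ell$. Its span over the views has dimension at most $\min(M,i+j+1)$. Since $n_{s-1}\le s^{d-1}$,
$$n_{s-1}^2\le\dim\mathcal W\le\min(M,2s)\,s^{2d-2}<Q^2/4.$$
In particular, the matrices $\mathbf G_m$ of order $s-1$ generically have full row rank.

Let $p=\lceil Q/2\rceil$. For generic points $y_1,\dots,y_p$ and $y_1',\dots,y_p'$, the $p^2$ evaluations at $(y_i,y_j')$ are dependent on $\mathcal W$. Deleting some one of them therefore preserves the rank. Generic ranks are invariant under permutations of either list, so deleting the evaluation at $(y_1,y_1')$ preserves the rank.

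Translating all the $y_j'$ together changes neither of these two ranks. Both therefore keep their generic values on a generic subset of the configurations with $y_1'=y_1$.

For generic $X$ we may thus use the lists
$$(x_1,x_2,\dots,x_p)\qquad\text{and}\qquad(x_1,x_{p+1},\dots,x_{2p-1}).$$
We obtain a real matrix $\mathbf F$ with $F_{11}=1$ and
$$\sum_{q,q'}F_{qq'}f(x_q,x_{q'})=0\qquad\text{for all }f\in\mathcal W.$$
The ranks are locally constant, so $\mathbf F$ can be chosen to depend smoothly on $x_1$. Since $\mathcal W$ is invariant under exchange of its arguments, we may replace $\mathbf F$ by its symmetric part.

By the Schur complement criterion,
$$\mathbf A=\mathbf F+\lambda\operatorname{diag}(0,1,\dots,1)$$
is positive definite for a large fixed $\lambda$. Its moments (1) equal $\lambda\sum_{q\ge2}f(x_q,x_q)$ and do not change as $x_1$ moves. Proposition 1(c) completes the proof. ∎

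## Appendix E

This appendix proves Theorem 3(a). The *jet functionals* at an ordered pair $(x,x')$ are the value and the $2d$ first partial derivatives of $f(x,x')$.

**Lemma 2.** Let $d=2$. There is an absolute constant $C$ such that, for $s\ge C(Q/\sqrt M+Q^{2/3})$ and generic $X$, the $5Q^2$ jet functionals on $X\times X$ are independent on $\mathcal W_s$.

*Proof.* The order $2Q-1$ always suffices. Indeed, Hermite interpolation in view 1 shows that, in any relation, every value coefficient is zero and every derivative direction lies in $\ker\ell_1$. View 2 then shows that these directions are zero. This settles $M<24$, and also $Q=1$.

Otherwise put
$$h=\left\lfloor\min\{\sqrt{M/24},\,Q^{1/3}\}\right\rfloor,\qquad p=21Q,\qquad b=\lceil p/h\rceil,\qquad M_0=24h^2 .$$
Only $M_0$ views are used, divided into $12h$ groups of $2h$. Let
$$i_0=M_0+2b,\qquad I=\{i_0,\dots,i_0+2b-1\}.$$
We prove independence at the order $s=M_0+4b$, which is $O(Q/\sqrt M+Q^{2/3})$.

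*Step 1: One group of views.* Values and gradients at $hb$ generic points are independent on the span of the $\ell_m^i$, where $m$ ranges over a group and $i\in I$. The same holds with $I+1$ in place of $I$.

To see this, write $z=(t,t\omega)$. A member of the span is $f=\sum_it^i\varphi_i(\omega)$, where each $\varphi_i$ ranges over a space of dimension $2h$.

On a space of univariate polynomials of dimension at least two, the value and derivative at a generic point are independent. This is because two independent polynomials have a nonzero Wronskian. By induction, the values and derivatives of every $\varphi_i$ can be prescribed at $h$ generic points $\omega_a$.

Hence $f(\cdot,\omega_a)$ and $\partial_\omega f(\cdot,\omega_a)$ can be arbitrary combinations of the $2b$ consecutive powers $t^i$. Hermite interpolation at $t=1,\dots,b$ prescribes the values and gradients at the $hb$ points $(t,t\omega_a)$.

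*Step 2: Pairs from two independent sets.* Let
$$E=\operatorname{span}\{\ell_m(z)^i\ell_m(z')^j:\ m\le M_0,\ i\in I,\ 0\le j<i_0\}\subseteq\mathcal W_s.$$
We show that for generic sets $Y,Y'$ of $p$ points each, the jet functionals on $Y\times Y'$ are independent on $E$.

Fix a generic $Y=\{y_q\}$. For $k=(c_q,v_q,v_q')_{q\le p}\in V=\mathbb R^{5p}$, define
$$\phi_y(k)f=\sum_q\big(c_q+v_q\cdot\nabla_z+v_q'\cdot\nabla_{z'}\big)f(y_q,y).$$
The space $E$ is invariant under translations of $z'$, so hypothesis 1 of Lemma 1 holds.

For $f=\ell_m(z)^i\ell_m(z')^j$,
$$\phi_y(k)f=\eta_{mi}(k)\,\ell_m(y)^j+j\,\zeta_{mi}(k)\,\ell_m(y)^{j-1}, \tag{8}$$
where
$$\eta_{mi}(k)=\sum_q(c_q+\partial_{v_q})\ell_m^i(y_q),\qquad \zeta_{mi}(k)=\frac1{i+1}\sum_q\partial_{v_q'}\ell_m^{i+1}(y_q).$$
By Step 1, the forms $\eta_{mi},\zeta_{mi}$ of any one group have no common nonzero null vector in $V$.

Given a subspace $K\subseteq V$, let $\rho_m$ and $\rho_m'$ be the ranks on $K$ of the families $(\eta_{mi})_{i\in I}$ and $(\zeta_{mi})_{i\in I}$. Summing over the groups gives
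$$\sum_{m\le M_0}(\rho_m+\rho_m')\ge12h\dim K.$$

The number $e(K)$ is the rank of the map $E\to K^*\otimes\mathbb R[y]$ defined by (8). Restrict this map to the $b$ degrees $j=M_0,M_0+2,\dots,M_0+2b-2$. The polynomials $\ell_m^j$ and $\ell_m^{j-1}$ that then occur are linearly independent, since each degree is at least $M_0-1$.

The images belonging to different pairs $(m,j)$ therefore form a direct sum. Each has dimension at least $\max(\rho_m,\rho_m')$, so
$$e(K)\ge6hb\dim K\ge6p\dim K.$$
Lemma 1 with $t=p$, $r=5p$ and $\mu=6p$ proves the claim.

*Step 3: Both orientations.* The jet functionals on $(Y\times Y')\cup(Y'\times Y)$ are generically independent on $\mathcal W_s$.

Take $Y,Y'$ from Step 2 and replace $Y$ by $Y/\epsilon$. Multiply each derivative at a point of $Y/\epsilon$ by $1/\epsilon$. For $f\in E$, let $f_\epsilon(z,z')=f(\epsilon z,z')$, which also belongs to $E$.

The rescaled jets of $f_\epsilon$ on $(Y/\epsilon)\times Y'$ equal those of $f$ on $Y\times Y'$. Its rescaled jets on $Y'\times(Y/\epsilon)$ are those of $f(\epsilon y',y/\epsilon)$ as a function of $(y',y)$. These are $O(\epsilon)$, because $i>j$ in every generator of $E$.

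Use these functions together with the functions obtained by exchanging their arguments. The resulting matrix of jets tends to a block diagonal matrix whose two blocks are surjective. It is therefore surjective for small $\epsilon$.

*Step 4: Pairs from the same set.* Suppose that the jet functionals on $X\times X$ are dependent for generic $X$.

Those at the diagonal pairs $(x_q,x_q)$ are independent. This follows from Step 1 by testing first with functions of $z$ alone and then with functions of $z'$ alone. Some relation must therefore involve two distinct points.

An unordered pair of distinct points carries ten jet functionals. Deleting the ten of some such pair thus lowers the generic rank by less than ten. By symmetry of generic ranks, this holds for every pair. So, for every pair, a nontrivial combination of its ten functionals lies in the span of the other jet functionals on $X\times X$.

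Now choose jointly generic sets $X_0,Y,Y'$ with $Q-2$, $p$ and $p$ points. Let $G$ be spanned by the jet functionals at all ordered pairs of their union that are diagonal or contain a point of $X_0$. Then
$$\dim G\le5\big[(Q-2)^2+4p(Q-2)+2p\big]\le5Q^2+20pQ=425Q^2.$$

For each $(y,y')\in Y\times Y'$, apply the preceding conclusion to $X_0\cup\{y,y'\}$. A nontrivial combination of the ten functionals of $\{y,y'\}$ lies in $G$. By Step 3, these $p^2=441Q^2$ combinations are independent. This contradicts the bound on $\dim G$. ∎

*Extension to every $d$.* Put $k=\lceil\Psi\rceil$ and $Q_2=\lceil Q/k^{d-2}\rceil$. The definition of $\Psi$ gives
$$Q_2/\sqrt M\le\Psi+1,\qquad Q_2\le\Psi^{3/2}+1.$$
By Lemma 2, some planar set $Z$ of $Q_2$ points has independent jet functionals on $Z\times Z$ at an order $s_2=O(\Psi)$.

Take $X=Z\times\{1,\dots,k\}^{d-2}$, which has at least $Q$ points. Polynomials of degree less than $2k$ in each coordinate of $(w,w')$ interpolate values and first derivatives on the grid. Their products with the planar space lie in $\mathcal W_s$ for $s=s_2+2k(d-2)\le C_d\Psi$.

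The jet functionals on $X\times X$ are distinct tensor products of members of two independent families, so they are independent. The same then holds for any $Q$ points of $X$, and hence for $Q$ generic points.

*Proof of Theorem 3(a).* The differential of (1) is
$$\sum_{q,q'}\Big[\dot A_{qq'}+A_{qq'}\big(\dot x_q\cdot\nabla_x+\dot x_{q'}\cdot\nabla_{x'}\big)\Big]f(x_q,x_{q'}).$$
If it vanishes on $\mathcal W_s$, independence of the jet functionals gives $\dot{\mathbf A}=\mathbf 0$ and $A_{qq}\dot x_q=0$ for every $q$. Since $A_{qq}>0$, the differential is injective for every $\mathbf A\succ0$. Proposition 1(b) completes the proof. ∎
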